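\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\BID}{\textsc{BID}\xspace}
\newcommand{\cF}{\mathcal F}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Random Vertex Sampling, Girth, and the Instance Optimality\\
of Bidirectional Dijkstra's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Po\v{z}ar proved that bidirectional Dijkstra is instance optimal on
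simple graphs when vertices can be discovered only by following edges.
He left open what happens if algorithms may also sample uniformly
random vertices, still without knowing how many there are. We answer
this question for undirected graphs with positive weights, degree
queries, and a fixed adjacency order. We do so under every girth
promise, meaning that inputs have girth at least $g$ and competitors
need only be correct on such inputs. Simple graphs are the case $g=3$,
where the instance-optimality ratio is $\Theta(n^{1/3})$. For every
fixed $g\ge4$ the ratio is $\Theta(\ex_g(n)/n)$, where $\ex_g(n)$ is
the maximum number of edges in an $n$-vertex graph of girth at least
$g$. The Erd\H{o}s girth conjecture is therefore equivalent to a
statement about bidirectional Dijkstra.

For $g\ge4$ we also show that the ratio is at most $30$ without
sampling and is $\Theta(n)$ when the vertex set is known. Hence the
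three access models are polynomially separated for every $g\ge5$. The
sampling lower bound holds for every correct algorithm when $g$ is even
or $g\in\{3,5\}$. For odd $g\ge7$ we prove it for bidirectional
Dijkstra only.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Bidirectional Dijkstra (\BID) finds a shortest $st$-path by searching
from both terminals at equal rates. Haeupler, Hlad\'{\i}k,
Rozho\v{n}, Tarjan, and T\v{e}tek~\cite{HHRTT} proved that it is
instance optimal on positively weighted multigraphs: on no input can a
correct algorithm save more than a constant factor in queries. A
competitor that knows the graph is simple can do better. For undirected
simple graphs with a known vertex set and a fixed adjacency order,
Bertram, Jensen, Thorup, Wang, and Yan~\cite{BJTWY} showed that the
largest possible saving is a factor of $\Theta(n^{1/3})$.

Po\v{z}ar~\cite{Pozar} traced this saving to global knowledge of the
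vertex set. In his \emph{local-discovery} model, an algorithm starts
with $s$ and $t$ and learns of other vertices only through edges. There
the ratio of \BID is at most $30$. When the vertex set is known, his
\emph{reservoir bound} limits the ratio to $30+5(S+1)/n$, where $S$ is
the number of adjacency entries read by \BID. He also proposed an
intermediate model, which adds uniform vertex sampling to local
discovery, and left its analysis open~\cite[Section~4.1]{Pozar}.

\paragraph{Promises and competitors.}
All of these bounds depend on the class of inputs on which a competitor
must be correct. Simplicity is the promise that the girth is at least
$3$. It is the first in a hierarchy of promises, and each later one
admits more competitors. As Po\v{z}ar remarks when comparing directed
and undirected inputs, a lower bound against universally correct
algorithms may fail against algorithms that are promised a subclass. We
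determine how far his two guarantees extend along this hierarchy, in
each of the three access models.

\paragraph{Motivation and scope.}
A graph of large girth is sparse, so one might expect an adversary to
have plenty of room to hide a shortcut in it. This expectation is
wrong. Within a constant factor of the largest density that the promise
allows, there are graphs in which $O(n)$ queries rule out every
shortcut. Throughout, graphs are undirected, weights are positive,
degree queries are available, and the adjacency order is part of the
input. Under a promise, competitors need only be correct on the
promised class. Implicit constants may depend on the promise.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{The exact order of the ratio under sampling.}
For every fixed $g\ge4$, under the promise of girth at least $g$, the
ratio of \BID in the sampling model is
\[
  \Theta\bigl(\ex_g(n)/n\bigr)
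\]
(Theorem~\ref{thm:main}). A bound of reservoir type thus holds in this
model, and it is attained at the largest possible density. The result
is unconditional, although the order of $\ex_g(n)$ is unknown for most
$g$. For $g=3$ the formula fails, and the ratio is $\Theta(n^{1/3})$.

\item \textbf{Separation of the three access models.}
Under the same promise with $g\ge4$, the ratio is at most $30$ under
local discovery (Theorem~\ref{thm:upper}) and is $\Theta(n)$ with a
known vertex set (Theorem~\ref{thm:fixed}). For $g\ge5$, the sampling
ratio is polynomially far from both.

\item \textbf{Lower bounds for all algorithms.}
No correct algorithm has an asymptotically smaller ratio than \BID in
the sampling model when $g$ is even or $g\in\{3,5\}$. With a known
vertex set, the same holds for every $g\ge4$.

\item \textbf{Other forbidden subgraphs.}
Suppose the promise excludes a nonempty finite family of connected
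nonbipartite graphs of minimum degree at least two, for example a
single $K_r$ with $r\ge3$. Then the sampling ratio of \BID is
$\Theta(n)$, and no correct algorithm does asymptotically better
(Theorem~\ref{thm:main}). This is again the Tur\'an number divided
by~$n$.
\end{enumerate}

Most of the work concerns odd $g$, where our competitors use
randomization to test the edges they do not read in full. For $g=5$ we
construct a graph of girth at least five with two dense parts,
$\Theta(n^{3/2})$ edges, and $O(n)$ marked edges that include all edges
between the parts. Every change that preserves the degrees, the marked
edges, and the girth bound must remove $\Omega(\sqrt n)$ edges.

\paragraph{Relation to earlier work.}
The closest results are those of Bertram et al.~\cite{BJTWY}. With a
known vertex set and no promise beyond simplicity, they prove that \BID
has ratio $O(\min\{\lceil m/n\rceil,n^{1/3}\})$ on undirected graphs
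with $m$ edges (their Theorem~8.8), and that no algorithm does better
(their Theorem~7.1). The idea of a competitor that reads all degrees
and $O(n)$ edges is theirs. Our case $g=3$ only transfers their result
to the sampling model.

Theorem~\ref{thm:upper} is a short extension of Po\v{z}ar's insertion
of a fresh vertex, combined with the coupling of samples that he
suggests. We also use his weight-critical edges. Spot-checking a known
input is the standard form of a randomized certificate~\cite{Aaronson}.
The hubs in Section~\ref{sec:counting} are inspired by the sparse
saturated graphs of K\'aszonyi and Tuza~\cite{KT}; here the saturating
structure must also coexist with a graph of extremal density. We know
of no earlier instance-optimality bounds for shortest paths under a
girth promise with $g\ge4$.

\section{Preliminaries}\label{sec:preliminaries}

An input consists of a finite undirected simple graph $G$ with positive
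real weights, an order on each adjacency list, and terminals $s\ne t$.
The output is a shortest $st$-path with its length $d(s,t)$, or $\bot$
if there is none. A degree query at $v$ returns $\deg v$. An adjacency
query $(v,i)$ returns the $i$th neighbor of $v$ and the weight of that
edge. Each query has unit cost. Girth and the lengths of cycles are
measured in edges.

\begin{definition}[Access models]
Under \emph{local discovery}, vertices have opaque handles that can be
compared for equality. The algorithm starts with the handles of $s$ and
$t$, may query only handles it has seen, and is not given $|V(G)|$. The
\emph{sampling model} adds a unit-cost query that returns the handle of
an independent, uniformly random vertex. In the \emph{fixed-universe
model}, $V(G)=\{1,\dots,|V(G)|\}$ is known and every vertex may be
queried.
\end{definition}

Each model can simulate the preceding one at no extra cost.

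\begin{definition}[Promises]
A \emph{promise} is a finite family $\cF$ of connected graphs of
minimum degree at least two. An input is \emph{admissible} if its graph
is $\cF$-free, that is, has no subgraph isomorphic to a member of
$\cF$. An algorithm is \emph{correct} if it succeeds with probability
at least $0.9$ on every admissible input. The \emph{girth-$g$ promise}
is $\{C_3,\dots,C_{g-1}\}$, which is empty for $g=3$.
\end{definition}

\paragraph{Global conventions.}
Fix a model and a promise. Let $T_A$ be the expected number of queries
of $A$ on the input under discussion, and let $\tau$ be the infimum of
$T_A$ over correct algorithms. When a competitor $A$ is fixed we write
$Q=T_A$. The \emph{ratio} $\rho_A(n)$ is the supremum of $T_A/\tau$
over admissible inputs with at most $n$ vertices.

Let $h$ be the largest number of vertices in a member of $\cF$, with
$h=2$ if $\cF$ is empty. A \emph{long path} is a path of $h$ edges
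whose interior vertices have degree two. No edge of a long path lies in
a copy of a member of $\cF$, since the copy would have to contain all
$h+1$ vertices of the path.

We write $\ex(n,\cF)$ for the maximum number of edges in an $n$-vertex
$\cF$-free graph, and $\ex_g(n)$ under the girth-$g$ promise. Taking
random induced subgraphs and disjoint copies gives, for $2\le n'\le n$,
\begin{equation}\label{eq:scaling}
 \frac{n'-1}{n-1}\cdot\frac{\ex(n,\cF)}{n}
 \le\frac{\ex(n',\cF)}{n'}
 \le2\,\frac{\ex(n,\cF)}{n}.
\end{equation}
The Moore bound gives $\ex_{2k+1}(n)=O(n^{1+1/k})$; see~\cite{FS}.
Lazebnik, Ustimenko, and Woldar~\cite{LUW} proved that for $k\ge2$,
\begin{equation}\label{eq:luw}
 \ex_{2k+2}(n)=\Omega\bigl(n^{1+2/(3k-3+\eta)}\bigr),
\end{equation}
where $\eta=0$ for odd $k$ and $\eta=1$ for even $k$.

\paragraph{The algorithm.}
\BID is the corrected algorithm of~\cite{HHRTT,BJTWY,Pozar}. It runs
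Dijkstra's algorithm from $s$ and from $t$, alternating adjacency
queries. It stops when one search is exhausted, or when the distances
of the two most recently closed vertices sum to at least the length of
the best path found. Let $E_s,E_t$ be the sets of entries read by the
two searches, and put $S=|E_s|+|E_t|$. A search \emph{scans} a vertex
if it reads an entry of its list.

\begin{lemma}[{\cite[Lemma~3.3 and the proof of Theorem~4.2]{Pozar}}]
\label{lem:bid}
We have $\bigl||E_s|-|E_t|\bigr|\le1$ and $T_{\BID}\le2S+2$. If the
forward search scans $u$ and the backward search scans $v$, then
$d(s,u)+d(v,t)<d(s,t)$. In particular, $u\ne v$.
\end{lemma}

\paragraph{Indistinguishability.}
Suppose two admissible inputs have the same initial information and
different $st$-distances. Couple the runs of a correct algorithm on
them, using the same internal coins. If all answers agree, one of the
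runs errs. Hence
\begin{equation}\label{eq:coupling}
 \Pr[\text{some answer differs}]\ge0.8.
\end{equation}
In particular $\tau\ge0.8$. Following~\cite{Pozar}, call an edge
\emph{weight-critical} if lowering its weight alone can decrease
$d(s,t)$. By~\eqref{eq:coupling}, a correct algorithm reads each such
edge with probability at least $0.8$.

\begin{lemma}[Hidden critical edges]\label{lem:shuffle}
Let $C$ be a set of weight-critical edges of an admissible input that
contains at most a $\theta$ fraction of the edges at each vertex. In
each of the three models, every correct algorithm $A$ has
$T_A\ge|C|/(5\theta)$ for some adjacency order.
\end{lemma}
\begin{proof}
Order the lists independently and uniformly at random. We may assume
that $A$ never repeats an adjacency query. Call an adjacency query at
$v$ \emph{early} if fewer than $\deg(v)/2$ entries of that list have
been read before it. Given the past, an early query returns an edge of
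$C$ with probability at most $2\theta$. The other queries at $v$ return
at most $\theta\deg v$ edges of $C$, and they occur only after at least
$\deg(v)/2$ early ones. Averaging over the orders gives
$0.8|C|\le4\theta\,\mathbb E[T_A]$.
\end{proof}

\section{Upper Bounds under a Promise}\label{sec:upper}

\subsection{Local discovery and random vertex sampling}

\begin{theorem}\label{thm:upper}
For every promise and every admissible input with $n$ vertices,
\[
 \frac{T_{\BID}}{\tau}\le30\quad\text{under local discovery},
 \qquad
 \frac{T_{\BID}}{\tau}\le30+\frac{13h(S+1)}{n}
 \quad\text{with sampling}.
\]
\end{theorem}
\begin{proof}
Put $a=|E_s|$ and $b=|E_t|$. If $ab=0$, then $T_{\BID}\le4$ and there
is nothing to prove. Otherwise fix a correct competitor. Each search
reads an edge at most twice. Hence some edge $e_s$, read forward from a
vertex $u$, is read by the competitor with probability at most $2Q/a$.
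Similarly, some edge $e_t$, read backward from $v$, is read with
probability at most $2Q/b$.

If $e_s=e_t$, lower its weight. Otherwise replace each of the two edges
by a path of $2h$ edges, and join the two midpoints by a path of $h$
edges. The new entries at old vertices take the positions of the
replaced ones. This adds fewer than $5h$ vertices and preserves all old
degrees. Every new edge lies on a long path, so the new input is
admissible. With sufficiently small new weights, no old distance
increases and $d(u,v)$ is as small as we wish. By Lemma~\ref{lem:bid},
the $st$-distance decreases.

Couple the samples so that they agree unless the sample in the new
graph is a new vertex. For each sample this has probability less than
$5h/n$. By~\eqref{eq:coupling},
\[
 0.8\le Q\left(\frac2a+\frac2b+\frac{5h}{n}\right),
\]
and the last term is absent under local discovery. Both bounds follow
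from $T_{\BID}\le2S+2$ and $(2S+2)(1/a+1/b)\le12$.
\end{proof}

\subsection{A fixed vertex universe}

With a known vertex set, the reservoir bound does not survive a promise
of girth at least five. It fails even on a tree.

\begin{theorem}\label{thm:fixed}
Fix $g\ge4$. In the fixed-universe model under the girth-$g$ promise,
$\rho_{\BID}(n)=O(n)$, and $\rho_A(n)=\Omega(n)$ for every correct
algorithm $A$. For $g\ge5$ the lower bound is attained on trees.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Lower Bounds with Random Vertex Sampling}\label{sec:lower}

\subsection{Barriers}

Our inputs have two dense regions, one near each terminal. The
competitor must certify that no unknown edge joins them. The following
definition isolates the combinatorial requirement.

\begin{definition}[Barrier]
A \emph{barrier} is an $\cF$-free graph $B$ with a vertex partition
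$X\cup Y$ and a partition of its edges into \emph{fixed} and
\emph{free} edges. Every \emph{crossing} edge, meaning an edge between
$X$ and $Y$, must be fixed. A \emph{rewiring} of $B$ is an $\cF$-free
simple graph on $V(B)$ that has the same degrees and contains all fixed
edges. The barrier has \emph{strength} $\sigma$ if every rewiring with
a new crossing edge omits at least $\sigma$ free edges.
\end{definition}

The ends of the new edges of a rewiring are exactly the ends of the
omitted edges. We call a nonadjacent pair \emph{$\sigma$-blocked} if
adding it creates a member of $\cF$ even after fewer than $\sigma$ free
edges have been deleted, whichever they are.

The next terms refer to families of barriers with $n\to\infty$. An
\emph{$(n,\lambda)$-barrier} has $O(n)$ vertices, $O(n)$ fixed edges,
$\Theta(n\lambda)$ free edges on each side, and strength
$\Omega(\lambda)$. It is \emph{spread} if some set of $\Omega(n)$
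crossing edges contains an $O(1/\lambda)$ fraction of the edges at each
vertex.

\begin{lemma}[From barriers to inputs]\label{lem:barrier}
An $(n,\lambda)$-barrier yields an admissible weighted graph with
$O(n)$ vertices such that, for every adjacency order,
\[
 T_{\BID}=\Omega(n\lambda)\qquad\text{and}\qquad\tau=O(n)
\]
in the sampling and fixed-universe models. If the barrier is spread,
then every correct algorithm $A$ has $T_A=\Omega(n\lambda)$ for some
order.
\end{lemma}
\begin{proof}
Add vertices $s,t$ and the edge $st$. Join $s$ to each vertex of $X$,
and $t$ to each vertex of $Y$, by a separate long path. Call all these
edges fixed. The resulting graph $G$ is $\cF$-free, because a copy
containing $st$ would need a second edge at $s$. Give weight $2h+1$ to
$st$ and to the crossing edges, and weight $1$ to all other edges. Then
$st$ is a shortest path.

All of $X$ lies within distance $h$ of $s$, and all of $Y$ within
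distance $h$ of $t$. Before \BID stops, one search is exhausted or
closes a vertex at distance greater than $h$. That search has read all
free edges on its side, so $T_{\BID}=\Omega(n\lambda)$. The same
distance bounds show that every crossing edge is weight-critical. The
last assertion therefore follows from Lemma~\ref{lem:shuffle}.

It remains to describe a competitor in the sampling model. It knows $G$
and its order, and it performs three tests on the actual input $G'$.
\begin{enumerate}
\item Starting from $s$ and $t$, it follows the list positions of all
fixed edges of $G$, checking each degree before reading the list. The
fixed edges form a connected spanning subgraph of $G$. It checks that
all degrees, endpoints, and weights agree with $G$ under a bijection
between $V(G)$ and the handles seen.
\item It selects each free edge independently with probability
$\min\{1,3/\sigma\}$, where $\sigma$ is the strength. It checks that
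each selected edge is in its expected position.
\item It samples $3(|V(G)|+1)$ vertices and checks that all of them
were seen in the first test.
\end{enumerate}
If all tests pass, it returns the edge $st$ and its weight. Otherwise
it runs \BID. On $G$ all tests pass, and the expected cost is
$O(n+n\lambda/\sigma)=O(n)$.

For correctness, let $G'$ be admissible and pass the first test. If
$G'$ has a further vertex, it passes the third test with probability at
most $e^{-3}<0.1$. Otherwise $G'$ induces a rewiring on $V(B)$. If this
rewiring omits at least $\sigma$ free edges, it passes the second test
with probability at most $e^{-3}$. In the remaining case there is no
new crossing edge. Every $st$-path then uses a verified edge of weight
$2h+1$, so the answer is correct.
\end{proof}

\subsection{Barriers from degree counting}\label{sec:counting}

We begin with the case that has no promise beyond simplicity. Its
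exponent and its use of degrees come from~\cite{BJTWY}.

\begin{proposition}\label{prop:simple}
For the empty promise there are spread $(q^3,q)$-barriers.
\end{proposition}
\begin{proof}
Let $X$ be a clique of size $q^2$. Let $Y=K\cup I$, where $|K|=q$ and
$|I|=q^3$, and join each vertex of $K$ to all other vertices. The free
edges are those inside $X$ and those between $K$ and $I$. The degrees
force the vertices of $K$ to be adjacent to everything. This uses up
the degrees in $I$, so no new crossing edge is possible. The $q^3$
crossing edges form an $O(1/q)$ fraction of the edges at each vertex.
\end{proof}

\begin{lemma}[Degree counting]\label{lem:counting}
Let $B$ be a barrier with $X=X_1\cup X_2$ and $Y\supseteq Y_1\cup Y_2$,
where the four sets are disjoint. Suppose every free edge joins $X_1$
to $X_2$ or $Y_1$ to $Y_2$. If every nonadjacent pair with one end in
$X_1$ and the other in $X_1\cup Y_1\cup Y_2$ is $\sigma$-blocked, then
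$B$ has strength $\sigma$.
\end{lemma}
\begin{proof}
In a rewiring that omits fewer than $\sigma$ edges, every new edge at
$X_1$ goes to $X_2$. The omitted edges have equally many ends in $X_1$
and in $X_2$, and hence so do the new edges. Thus every new edge at
$X_2$ goes to $X_1$, and no new edge leaves $X$.
\end{proof}

The next lemma lets us work at extremal density without knowing what
that density is.

\begin{lemma}\label{lem:regular}
Fix $g\ge4$ and $r\ge1$. For large $n$ there is a bipartite graph
$\Gamma$ of girth at least $g$ with $\Theta(n)$ vertices and all
degrees in $[\Delta/8,\Delta]$, where $\Delta=\Theta(\ex_g(n)/n)$. Its
vertices can be given $r$ colors so that every vertex has
$\Omega(\Delta)$ neighbors of each color. Each color then occurs
$\Omega(n)$ times on each side of the bipartition.
\end{lemma}
\begin{proof}
Take a bipartite subgraph of an extremal graph with $m\ge\ex_g(n)/2$
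edges, and put $\Delta=\lceil m/n\rceil\le2m/n$. Split each vertex $v$
into $\lceil\deg(v)/\Delta\rceil$ vertices of degree at most $\Delta$.
This does not decrease the girth, and it leaves at most $3n$ vertices.
Repeatedly deleting vertices of degree below $\Delta/8$ removes at most
$3m/4$ edges, so at least $n/4$ vertices remain. By~\eqref{eq:luw},
$\Delta\ge n^{\Omega(1)}$. A uniformly random coloring therefore works,
by the Chernoff bound. The last assertion follows by counting edges.
\end{proof}

\begin{proposition}[Even girth]\label{prop:even}
For every even $g\ge4$, the girth-$g$ promise has spread
$(n,\ex_g(n)/n)$-barriers.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:regular} with two colors. For $i=1,2$, the colors
split the $i$th side of $\Gamma$ into $X_i$ and $Y_i$. Keep the
$X_1X_2$-edges and the $Y_1Y_2$-edges as free edges. Keep a maximal
matching between $X_2$ and $Y_1$ as fixed edges, and discard all other
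edges. The matching has $\Omega(n)$ edges, and their ends have degree
$\Omega(\Delta)$.

For $i=1,2$, add a hub $z_i$ and join it to each vertex of the
independent set $X_1\cup Y_i$ by a separate fixed path of $g/2-1$
edges. A cycle through exactly one hub has length at least $(g-2)+2$.
A cycle through both has length at least $2g-4\ge g$. Hence the girth
is at least $g$.

Put $X=X_1\cup X_2$, and let $Y$ contain all other vertices. A new edge
from $X_1$ to $X_1\cup Y_1\cup Y_2$ closes a cycle of length $g-1$ with
two fixed paths. So Lemma~\ref{lem:counting} applies for every
$\sigma$.
\end{proof}

\begin{proposition}[Nonbipartite promises]\label{prop:nonbip}
Every nonempty promise with no bipartite member has spread
$(n,n)$-barriers.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nonbip}.
\end{proof}

\subsection{Barriers of odd girth}

The hub construction fails for $g=2k+1$. A hub at depth $a$ from $X_1$
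and depth $b$ from $Y_1$ blocks the pairs between them only if
$a+b\le2k-1$. But the dense regions contain two-edge paths between
vertices of $X_1$, and between vertices of $Y_1$, which forces
$a,b\ge k$. We therefore block pairs with paths that use free edges,
and rely on the second test of Lemma~\ref{lem:barrier}.

For $k\ge3$ we join two dense regions by at most $n$ random edges. This
creates $\Omega(\Delta)$ edge-disjoint paths of length $2k-1$ for every
relevant pair. It also creates short cycles. The difficulty is to
destroy those cycles while keeping enough paths for all pairs at once.

\begin{proposition}[Odd girth at least seven]\label{prop:odd}
For every odd $g\ge7$, the girth-$g$ promise has
$(n,\ex_g(n)/n)$-barriers.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:odd}.
\end{proof}

For $g=5$, adding $O(n)$ random edges gives a typical crossing pair
only $O(1)$ blocking paths, so a few deletions unblock it. However,
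each deletion must be compensated by a new edge, and that edge is
blocked as well. We show that this chain of repairs cannot end early.

\begin{proposition}[Girth five]\label{prop:five}
For large primes $q$, the girth-$5$ promise has spread
$(q^2,q)$-barriers $B$. Moreover, every rewiring other than $B$ itself
omits at least $q/400$ free edges.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

\subsection{The tight ratios}

\begin{theorem}[Instance-optimality ratio with sampling]\label{thm:main}
The following hold in the sampling model.
\begin{enumerate}
\item Under the girth-$g$ promise, for every fixed $g\ge4$,
\[
 \boxed{\quad\rho_{\BID}(n)=\Theta\bigl(\ex_g(n)/n\bigr).\quad}
\]
\item Under the empty promise, $\rho_{\BID}(n)=\Theta(n^{1/3})$.
\item Under every nonempty promise with no bipartite member,
$\rho_{\BID}(n)=\Theta(n)$.
\end{enumerate}
The lower bounds hold for every correct algorithm in parts 2 and 3, and
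in part 1 when $g$ is even or $g=5$.
\end{theorem}
\begin{proof}
Since $S\le4|E(G)|$, Theorem~\ref{thm:upper} and~\eqref{eq:scaling}
give $\rho_{\BID}(n)=O(\ex(n,\cF)/n)$ for every promise. This proves
the upper bounds in parts 1 and 3. For part 2, a sampling competitor
can be simulated in the fixed-universe model, where
$\rho_{\BID}(n)=O(n^{1/3})$ by~\cite[Theorem~8.8]{BJTWY}.

For the lower bounds, apply Lemma~\ref{lem:barrier} to
Propositions~\ref{prop:simple}, \ref{prop:even}, \ref{prop:nonbip},
\ref{prop:odd}, and~\ref{prop:five}. Take the size parameter to be a
small constant multiple of $n$, so that the input has at most $n$
vertices. By~\eqref{eq:scaling} this loses only a constant factor. For
$g=5$, use Bertrand's postulate and $\ex_5(n)=O(n^{3/2})$.
\end{proof}

The Erd\H{o}s girth conjecture~\cite{Erdos64} for a given $k$ asserts
that $\ex_{2k+2}(n)=\Omega(n^{1+1/k})$. It is a classical theorem for
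$k=1,2,3,5$; see~\cite{FS}. Theorem~\ref{thm:main} immediately gives
the following.

\begin{corollary}
For each $k\ge1$, the girth conjecture for $k$ holds if and only if
$\rho_{\BID}(n)=\Omega(n^{1/k})$ in the sampling model under the
girth-$(2k+2)$ promise. This in turn holds if and only if every correct
algorithm has ratio $\Omega(n^{1/k})$ in that setting.
\end{corollary}

\section{Summary of the Regimes and Open Problems}\label{sec:open}

Table~\ref{tab:regimes} lists the ratios for girth promises.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
\textbf{Promised girth} & \textbf{Local discovery} &
\textbf{Sampling} & \textbf{Fixed universe}\\
\hline
$g=3$ & $\le30$ \cite{Pozar} & $\Theta(n^{1/3})$ &
 $\Theta(n^{1/3})$ \cite{BJTWY}\\
$g=4$ & $\le30$ & $\Theta(n)$ & $\Theta(n)$\\
$g=5,6$ & $\le30$ & $\Theta(n^{1/2})$ & $\Theta(n)$\\
$g=7,8$ & $\le30$ & $\Theta(n^{1/3})$ & $\Theta(n)$\\
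$g=11,12$ & $\le30$ & $\Theta(n^{1/5})$ & $\Theta(n)$\\
any fixed $g\ge4$ & $\le30$ & $\Theta(\ex_g(n)/n)$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{The ratio $\rho_{\BID}(n)$ for undirected graphs with positive
weights, degree queries, and a fixed adjacency order, against
competitors that are correct on the promised class.}
\label{tab:regimes}
\end{table}

Three questions remain. First, we have not shown that the barriers of
Proposition~\ref{prop:odd} are spread. So for odd $g\ge7$ we do not
exclude an algorithm with a better sampling ratio than \BID. Second,
\emph{is the sampling ratio $\Theta(\ex(n,\cF)/n)$ for every nonempty
promise?} The upper bound holds in general, and $\cF=\{K_{3,3}\}$ is a
natural next case. Third, our competitors know the adjacency order. For
randomly ordered lists, \BID is instance optimal on undirected simple
graphs~\cite[Theorem~4.1]{BJTWY}. We have not determined its ratio in
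that setting under a promise.

\section{Conclusion}

For undirected graphs with a fixed adjacency order, the local-discovery
guarantee for \BID survives every girth promise but does not survive
random vertex sampling. Under a promise of girth $g\ge4$, sampling
costs a factor of the same order as the largest average degree that the
promise permits. Simple graphs are the only level of the hierarchy at
which the cost is smaller.

\appendix

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
\emph{Lower bound.}
For $g=4$, apply Lemma~\ref{lem:barrier} to
Proposition~\ref{prop:even}. For $g\ge5$, take an edge $st$ with
$\lfloor n/2\rfloor-1$ leaves at each end. In any graph of girth at
least five, if $st$ is an edge and $\deg s+\deg t=|V|$, then every
other vertex is adjacent to exactly one of $s,t$, and there are no
further edges. Three queries therefore certify that $st$ is the only
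$st$-path, so $\tau\le3$. By Lemma~\ref{lem:shuffle} with $C=\{st\}$,
every correct algorithm needs $\Omega(n)$ queries for some order.

\emph{Upper bound.}
Fix an admissible input with $n$ vertices and a correct competitor. Let
$\alpha(v)$ be the probability that it issues a query at $v$ or reads
an edge incident to $v$. Then $\sum_v\alpha(v)\le2Q$. The vertices
scanned by either search of \BID have total degree at least $(S-1)/2$.
Since $Q\ge0.8$, it suffices to prove $S=O(Qn)$.

Let $g=4$, and suppose that $(S-1)/2>20Qn$. At most $20Q$ vertices have
$\alpha>0.1$. So the forward search scans some $x$, and the backward
search some $y$, with $\alpha(x),\alpha(y)\le0.1$. If a path of at most
two edges joins $x$ and $y$, make its weights small. Otherwise add a
light edge $xy$ at the end of their lists; this creates no triangle. By
Lemma~\ref{lem:bid} the $st$-distance decreases. The change is noticed
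with probability at most $0.2$, contradicting~\eqref{eq:coupling}.

Now let $g\ge5$. Put $\beta(v)=\sum_{u\in N[v]}\alpha(u)$, where $N[v]$
is the closed neighborhood. The girth implies
$\sum_{v\in N(u)}\deg v\le n-1$ for every $u$. Hence
\[
 \sum_v\beta(v)\deg v=\sum_u\alpha(u)\sum_{v\in N[u]}\deg v\le4Qn.
\]
Call $v$ \emph{quiet} if $\beta(v)\le1/(2g)$. The other vertices have
total degree at most $8gQn$. Suppose that $(S-1)/2>8gQn+gn$. Then each
search scans at least $g$ quiet vertices.

Let $x$ and $y$ be the first quiet vertices scanned forward and
backward, respectively. Let $z_1,\dots,z_{g-2}$ be further quiet
vertices scanned forward. A shortest $sx$-path consists of $x$ and
vertices scanned before it. A shortest $yt$-path consists of vertices
scanned backward. So both paths avoid the $z_i$. Delete all edges at
the $z_i$, and add a light path $xz_1\cdots z_{g-2}y$. Every new cycle
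contains this path and so has length at least $g$. By
Lemma~\ref{lem:bid} the $st$-distance decreases. Only lists in the
closed neighborhoods of $g$ quiet vertices have changed. This is
noticed with probability at most $1/2$,
contradicting~\eqref{eq:coupling}.
\end{proof}

\section{Additional Constructions}

In this appendix graphs are unweighted, and all distances and path
lengths count edges.

\subsection{Proof of Proposition~\ref{prop:nonbip}}\label{app:nonbip}

\begin{proof}
\emph{The template.}
Call a graph \emph{clean} if no member of $\cF$ has a homomorphism to
it. Every blow-up of a clean graph is $\cF$-free. If a graph is not
clean, its blow-up with parts of size $h$ contains a member of $\cF$.

Graphs of girth greater than $h$ are clean, because every member of
$\cF$ has an odd cycle of length at most $h$. By
Erd\H{o}s~\cite{Erdos59}, some connected graph of girth greater than
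$h$ has chromatic number at least $h$. Add edges to it until it is an
edge-maximal clean graph $J$. Since $K_h$ is not clean, $J$ is not
complete multipartite. So $J$ has an edge $y_1y_2$ and a third vertex
adjacent to neither end. By connectivity, some such vertex $x_1$ has a
common neighbor $x_2$ with one of the ends, say $y_1$.

\emph{The hubs.}
Blow up $J$ with parts $P_v$ of size $n$. For $c\in\{x_1,y_1,y_2\}$, a
\emph{promotion toward $c$} takes a vertex out of the part $P_{x_1}$,
keeps its edges, and also joins it to all of the current part $P_c$.
The vertices remaining in any one part still have identical
neighborhoods.

Any $h$ promotions toward $x_1$ create $K_h$. Any $h$ promotions toward
$y_i$ create the blow-up of $J+x_1y_i$ with parts of size $h$, and
$J+x_1y_i$ is not clean. Perform promotions as long as one of them
leaves the graph $\cF$-free. There are fewer than $3h$ in total.

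Choose $h$ \emph{representatives} in each part. Call the promoted
vertices and the representatives \emph{hubs}. Let $X_1,X_2,Y_1,Y_2$ be
the sets of non-hubs in $P_{x_1},P_{x_2},P_{y_1},P_{y_2}$, and discard
all other non-hubs. Keep as fixed edges all edges at hubs and a perfect
matching between $X_2$ and $Y_1$. Keep as free edges all
$X_1X_2$-edges and all $Y_1Y_2$-edges. Discard the remaining edges.

We claim that in any $\cF$-free graph containing these fixed edges, no
$x\in X_1$ has $h$ neighbors in one of the sets $X_1,Y_1,Y_2$. Suppose
it does, and let $P_c$ be the part containing that set. Promoting $x$
toward $c$ would have created a copy of some $F\in\cF$. In that copy,
leave $x$ and the promoted vertices in place. Move its other vertices
in $P_c$ to distinct vertices among the $h$ neighbors of $x$. Move its
remaining vertices to distinct representatives of their parts. Every
edge of the moved copy either joins $x$ to one of those neighbors or is
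a fixed edge at a hub. This is a contradiction.

\emph{Greedy blocking.}
Put $\sigma=n/(24h)$. While some nonadjacent pair between $X_1$ and
$X_1\cup Y_1\cup Y_2$ is not $\sigma$-blocked, add it as a fixed edge
and delete fewer than $\sigma$ free edges so that the graph stays
$\cF$-free. By the claim there are at most $3hn$ steps. Hence at most
$n^2/8$ free edges are deleted.

Put $X=X_1\cup X_2$, and let $Y$ contain all other vertices. The final
graph has $O(n)$ fixed edges and $\Theta(n^2)$ free edges on each side.
It has strength $\sigma$ by Lemma~\ref{lem:counting}. At most $n/4$
vertices of $X_2\cup Y_1$ have lost more than $n/2$ edges. So
$\Omega(n)$ matching edges have both ends of degree $\Omega(n)$, and
the barrier is spread.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:odd}}\label{app:odd}

We use two standard inequalities. Let $\xi_i\in[0,1]$ be a finite
adapted sequence, and let $p_i$ be the conditional mean of $\xi_i$
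given the past. For every $\mu>0$,
\begin{equation}\label{eq:martingale}
 \Pr\Bigl[\sum p_i\le\mu,\ \sum\xi_i\ge3\mu\Bigr]\le e^{-\mu},
 \qquad
 \Pr\Bigl[\sum p_i\ge4\mu,\ \sum\xi_i\le\mu\Bigr]\le e^{-\mu}.
\end{equation}
They follow from Markov's inequality, since $\exp\sum(\xi_i-2p_i)$ and
$\exp\sum(p_i/2-\xi_i)$ are supermartingales.

\paragraph{The random graph.}
Write $g=2k+1$ with $k\ge3$. Take $\Gamma$ from
Lemma~\ref{lem:regular} with $g+1$ colors, and let $n$ now denote its
number of vertices. For $k\ge3$ we have $2/(3k-3+\eta)\ge1/(2k-3)$.
So~\eqref{eq:luw} gives
\[
 n=O(\Delta^{2k-3}).
\]
Let $X$ and $Y$ be the vertex sets of two copies of $\Gamma$. Name the
color classes in $X$ as $U_*$ and $U_j$ for $j\in\mathbb Z_g$. For some
constant $c>0$, every vertex of $X$ has at least $c\Delta$ neighbors in
each class. Call the vertices of $X\setminus U_*$ \emph{ports}, and fix
an order on them.

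Let $N_r(v)$ be the set of vertices at distance exactly $r$ from $v$ in
its copy of $\Gamma$. Then $|N_r(v)|\le\Delta^r$. For $r\le k$, each
vertex of $N_r(v)$ has a unique shortest path to $v$ in $\Gamma$.

Let $\eps>0$ be a small constant, and put
$\pi=\eps\Delta^{-(2k-3)}$, so that $n\pi\le1$. Independently, each
port $u$ chooses at most one partner in $Y$, choosing each $v$ with
probability $\pi$. We call the edge $uv$ the \emph{link} of $u$. Let
$H$ consist of the links and the two copies of $\Gamma$, without the
edges that join two ports. Call $(w,v)\in X\times Y$ \emph{close} if
its distance in $H$ is at most $2k-2$.

\begin{claim}\label{cl:close}
There is a constant $K$, independent of $\eps$, such that the following
holds with probability $1-o(1)$. For all $x\in X$ and $y\in Y$ such
that $xy$ is not a link, and for $j\in\{k-2,k\}$, the set
$N_j(x)\times N_{k-1}(y)$ contains at most $K\eps\Delta^{j+k-1}$ close
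pairs.
\end{claim}
\begin{proof}
We first bound the overlap of a ball and a sphere in $\Gamma$. For
distinct vertices $b,z$, let $I_r$ count the vertices of $N_r(z)$
within distance $r$ of $b$. Then $I_0=0$. Let $1\le r\le k-1$. A vertex
at distance at least $r$ from $b$ has at most one neighbor within
distance $r$ of $b$. Otherwise it would be joined to $b$ by two paths
of length at most $k$, contradicting the girth. Applying this to the
vertices of $N_{r-1}(z)$ gives $I_r\le\Delta I_{r-1}+\Delta^{r-1}$.
Hence
\begin{equation}\label{eq:overlap}
 I_r\le r\Delta^{r-1}\qquad(1\le r\le k-1).
\end{equation}

Now expose the choices of the ports one at a time. Call the current
graph \emph{tame} if no vertex has more than $\sqrt\Delta$ links. The
number of links at a vertex of $Y$ is binomial with mean at most $1$.
So with probability $1-o(1)$ the graph is always tame. In a tame graph,
a ball of radius $r\le2k$ has $O(\Delta^r)$ vertices. Only
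$O(\Delta^{r-1/2})$ of them are reached by a path of length at most $r$
that uses a link.

Fix $x,y,j$. For a port $a$, let $\xi_a$ count the pairs in
$N_j(x)\times N_{k-1}(y)$ that first come within distance $2k-2$ when
$a$ is exposed. Set $\xi_a=0$ instead if the preceding graph is not
tame or if the new link is $xy$. Suppose the link is $ab$ and the pair
$(w,v)$ is counted. Then in the preceding graph
\begin{equation}\label{eq:via}
 \operatorname{dist}(w,a')\le i,\qquad
 \operatorname{dist}(v,b')\le2k-3-i
\end{equation}
for some $0\le i\le2k-3$ and some ordering $(a',b')$ of $\{a,b\}$.

All tame graphs in the process are subgraphs of the last one. In that
graph, each pair $(w,v)$ satisfies~\eqref{eq:via} for only
$O(\Delta^{2k-3})$ pairs $(a,b)$. Hence the conditional means of the
$\xi_a$ always sum to at most
\[
 \pi\cdot\Delta^{j+k-1}\cdot O(\Delta^{2k-3})
 =O(\eps\Delta^{j+k-1}).
\]

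Next we bound each $\xi_a$. For given $i,a',b'$, the number of pairs
satisfying~\eqref{eq:via} is
\[
 O\bigl(\Delta^{\min\{i,j\}+\min\{2k-3-i,\,k-1\}}\bigr).
\]
This is $O(\Delta^{j+k-2})$ unless $i=j=k-2$. In that case each of the
two balls has the same radius as the corresponding sphere, and $a'\ne
x$ or $b'\ne y$. By tameness and~\eqref{eq:overlap}, one of the two
factors improves by $\Delta^{-1/2}$. Thus
$\xi_a=O(\Delta^{j+k-3/2})$ in all cases.

Rescale the $\xi_a$ and apply the first inequality
in~\eqref{eq:martingale}. For a suitable $K$, we get
$\sum_a\xi_a\le K\eps\Delta^{j+k-1}$ except with probability
$\exp(-\Omega(\eps\sqrt\Delta))$. A union bound over the $2n^2$ triples
$(x,y,j)$ completes the proof.
\end{proof}

\paragraph{Removing short cycles.}
For $u\in U_j$ and a neighbor $w\in U_*$, call the edge $uw$ \emph{cut}
if some cycle in $H$ of length at most $2k$
\begin{itemize}
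\item contains $uw$ and the link of $u$, and
\item contains no link of a port in $U_{j+1}$, and no link of a port in
$U_j$ that comes after $u$.
\end{itemize}
Delete all cut edges. If more than half of the edges from a port to
$U_*$ are cut, delete the others as well. Call the resulting graph $B$.
Its links are fixed and its other edges are free.

A cycle in $H$ of length at most $2k$ contains at least one link and
fewer than $g$ links. So for some $j$ it contains a link from $U_j$ and
none from $U_{j+1}$. Let $u$ be the last port of $U_j$ whose link is on
the cycle. Then the other edge of the cycle at $u$ is cut. Hence $B$
has girth at least $g$.

There are at most $n$ links. No edge inside $U_*$ or inside $Y$ is
deleted, so each side has $\Theta(n\Delta)$ free edges. The rule also
has the following property, which is the reason for the cyclic groups.
\begin{itemize}
\item[($*$)] The set of surviving edges at a port $u\in U_j$ does not
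depend on the choices of the ports in $U_{j+1}$, or on those of the
later ports in $U_j$.
\end{itemize}

\paragraph{Blocking the crossing pairs.}
Fix $x\in X$ and $y\in Y$. If $x$ is a port, choose $j$ with $x\in
U_{j-1}$. Otherwise choose any $j$. Expose all ports outside $U_j$.
By~($*$), this determines which edges from $x$ to $U_*$ survive. If
none does, then $x$ is a port without free edges, and no rewiring has a
new edge at $x$. Otherwise at least $c\Delta/2$ of them survive.

Let $P$ be the set of ports $u\in U_j\cap N_{k-1}(x)$ whose shortest
$\Gamma$-path from $x$ begins with a surviving edge and has its
interior in $U_*$. This interior is nonempty because $k\ge3$. Write
$u^-$ for the predecessor of $u$ on the path. Counting nonbacktracking
walks gives
\[
 |P|\,|N_{k-1}(y)|\ge c_1\Delta^{2k-2},
\]
where $c_1>0$ is independent of $\eps$. Put $\sigma=c_1\eps\Delta/8$.

Expose the ports of $U_j$ in order. At the turn of $u\in P$, call a
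pair $(u,v)$ with $v\in N_{k-1}(y)$ \emph{useful} if
\begin{enumerate}
\item[(i)] the edge $uu^-$ would survive if $u$ chose $v$, and
\item[(ii)] the shortest $\Gamma$-paths from $x$ to $u$ and from $y$ to
$v$ both begin with edges not used by any earlier success.
\end{enumerate}
The turn is a \emph{success} if $u$ chooses a $v$ with $(u,v)$ useful.
By~($*$), usefulness is determined by the past. So the conditional
success probabilities sum to $\pi$ times the number of useful pairs.

Each success gives an $xy$-path of length $2k-1$ in $B$. By (ii) and
the girth of $\Gamma$, these paths are edge-disjoint. If $xy$ is not a
link and there are more than $\sigma$ successes, then $xy$ is therefore
$\sigma$-blocked.

Suppose instead that the event of Claim~\ref{cl:close} holds, that $xy$
is not a link, and that there are at most $\sigma$ successes. If
choosing $v$ would cut an edge $uw$, the rest of the cycle is a
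$wv$-path of length at most $2k-2$ among the edges already exposed. So
$(w,v)$ is close. Hence, if $(u,v)$ violates (i), then either $(u^-,v)$
is close, or $(w,v)$ is close for more than $c\Delta/2$ neighbors $w\in
N_k(x)$ of $u$. Each $w\in N_k(x)$ has just one neighbor in
$N_{k-1}(x)$. For small $\eps$, the number of pairs violating (i) is
thus at most
\[
 \Delta\cdot K\eps\Delta^{2k-3}
 +\frac{2}{c\Delta}\cdot K\eps\Delta^{2k-1}
 \le\frac{c_1}{4}\Delta^{2k-2}.
\]
At most $2\sigma\Delta^{2k-3}\le c_1\Delta^{2k-2}/4$ pairs violate
(ii). The conditional success probabilities therefore sum to at least
$\pi c_1\Delta^{2k-2}/2=4\sigma$. By the second inequality
in~\eqref{eq:martingale}, the supposed event has probability at most
$e^{-\sigma}$.

Take a union bound over the $n^2$ pairs $(x,y)$. With probability
$1-o(1)$, every nonadjacent crossing pair whose end in $X$ has a free
edge is $\sigma$-blocked. Then $B$ has strength
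$\sigma=\Omega(\Delta)$.\qed

\subsection{Proof of Proposition~\ref{prop:five}}\label{app:five}

\paragraph{The random graph.}
Put $N=q^2+q+1$. Let $\Gamma$ be the disjoint union of two point--line
incidence graphs of the projective plane of order $q$, with vertex sets
$X$ and $Y$. Write $\Gamma(\cdot)$ for neighborhoods in $\Gamma$. The
graph is $(q+1)$-regular and has four \emph{classes} of size $N$, namely
the points and the lines of each plane. Call the two classes of one
plane \emph{opposite}, and use the same word for their vertices. Two
distinct vertices have exactly one common $\Gamma$-neighbor if they are
in the same class, and none otherwise.

Each vertex makes $80$ independent uniform \emph{choices} in each of
the three classes not opposite to its own. Join it by a \emph{link} to
every other vertex that it chooses, merging repeated links. Any $j$
prescribed pairs are all links with probability at most $(160/N)^j$.
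Let $H$ be $\Gamma$ together with the links.

Call a cycle of $H$ \emph{short} if its length is $3$ or $4$. A short
cycle contains a link. It has at most two edges of $\Gamma$, because
links never join opposite classes. Let $Z_v$ be the number of short
cycles through $v$.

\begin{claim}\label{cl:moments}
For every fixed $r$, we have $\mathbb E[Z_v^r]=O(1)$.
\end{claim}
\begin{proof}
Expand the moment as a sum over $r$-tuples of potential short cycles
through $v$, and sum over one cycle at a time. It suffices to prove the
following for every set $E$ of at most $4r$ pairs and every $\nu$: there
are $O(N^\nu)$ potential short cycles through $v$ with exactly $\nu$
links outside $E$.

If $\nu\ge1$, remove one such link and build the remaining path outward
from $v$. There are $q+1$ options for an edge of $\Gamma$, $O(1)$
options for a link in $E$, and at most $4N$ options for any other link.
This gives $O(q^2N^{\nu-1})=O(N^\nu)$ cycles. If $\nu=0$, all vertices
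of the cycle but at most one are ends of pairs in $E$. The remaining
vertex is the common $\Gamma$-neighbor of two such ends. This gives
$O(1)$ cycles.
\end{proof}

Call a vertex \emph{exceptional} if it chooses itself, if it lies on a
short cycle made only of links, or if four of its choices have a common
$\Gamma$-neighbor. Each of these events has probability $O(1/N)$. Apply
Markov's inequality, using Claim~\ref{cl:moments} with $r=2$ and
$r=12$. With probability at least $1/2$,
\begin{equation}\label{eq:typical}
 \sum_vZ_v^2=O(N),\qquad\max_vZ_v\le q^{1/4},\qquad
 \text{and $O(1)$ vertices are exceptional.}
\end{equation}
We will fix an outcome satisfying~\eqref{eq:typical} and four further
events, each of probability $1-o(1)$.

\paragraph{The barrier.}
Let $D_0$ be the set of edges of $\Gamma$ that lie on short cycles.
By~\eqref{eq:typical}, $|D_0|=O(N)$ and $D_0$ has maximum degree at
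most $2q^{1/4}$. Delete $D_0$, and delete the links of all short cycles
made only of links. The girth is now at least five. A vertex that is
not exceptional is still linked to all its choices.

Next, \emph{patch} a nonadjacent pair of vertices of $\Gamma$, by
joining it with a new path of three edges, if it can be written as
$x,y$ so that one of the following holds:
\begin{enumerate}
\item[(a)] $x$ is exceptional;
\item[(b)] two vertices of $\Gamma(y)$ lie on short cycles of $H$
through $x$;
\item[(c)] $xy\in D_0$;
\item[(d)] $x$ and $y$ are opposite and nonadjacent in $\Gamma$, and at
least $q/4$ edges of $D_0$ join $\Gamma(x)$ to $\Gamma(y)$.
\end{enumerate}
There are $O(N)$ pairs of types (a) and (c), and at most
$\sum_x(4Z_x)^2=O(N)$ pairs of type (b). For opposite $x,y$ that are
nonadjacent in $\Gamma$, the edges of $\Gamma$ between $\Gamma(x)$ and
$\Gamma(y)$ form a perfect matching. Any two of these edges determine
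$\{x,y\}$. So there are $O(|D_0|^2/q^2)=O(N)$ pairs of type (d).

Each pair is patched at most once. A cycle through a patch then has
length at least five. Let $B$ be the resulting graph, with the new
vertices placed on either side. The surviving edges of $\Gamma$ are
free, and all other edges are fixed. Thus $B$ has $O(q^2)$ vertices,
$O(q^2)$ fixed edges, and $\Theta(q^3)$ free edges on each side.

Consider the first choices made by the points of $X$ among the points
of $Y$. The expected number of distinct values is at least $(1-1/e)N$.
By the bounded differences inequality, there are at least $N/2$ with
probability $1-o(1)$. So $B$ has a crossing matching of size
$\Omega(q^2)$ whose ends have degree at least $q/2$, as a spread
barrier requires. It remains to prove the bound on rewirings.

\paragraph{Paths between open pairs.}
Call a pair of vertices of $\Gamma$ \emph{open} if it is neither
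adjacent in $B$ nor patched. Every new edge of a rewiring is an open
pair.

An open opposite pair is joined in $\Gamma$ by $q+1$ edge-disjoint
paths of length three. At most $4q^{1/4}+q/4$ of them meet $D_0$. So
such a pair is $(q/2)$-blocked.

Now let $x,y$ be open and not opposite. For a choice $p$ of $x$ in the
class of $y$, we have $p\ne x,y$. Let $L$ be the common
$\Gamma$-neighbor of $p$ and $y$. It is opposite to $y$, so $L\ne x$.
Thus $xpLy$ is a path in $H$.

\begin{claim}\label{cl:paths}
Outside an event of probability $o(1)$, if~\eqref{eq:typical} holds,
then for every ordered open pair $(x,y)$ that is not opposite, at least
$72$ of these $80$ choices give a path in $B$.
\end{claim}
\begin{proof}
By (a), all links $xp$ survive. If $pL$ or $Ly$ lies on a short cycle
through $x$, then so does $L$. By (b) there is at most one such $L$,
and by (a) it is adjacent to at most three choices.

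Let $D^x$ be the set of edges of $\Gamma$ on short cycles that avoid
$x$. It is independent of the choices of $x$. Condition on $D^x$, and
suppose its maximum degree is at most $2q^{1/4}$, as~\eqref{eq:typical}
implies. For a given $y$, at most $4q^{1/4}(q+1)$ vertices $p$ have a
two-edge $\Gamma$-path to $y$ that meets $D^x$. Six choices of $x$ fall
in this set with probability $O(q^{-9/2})$. There are $O(q^4)$ pairs
$(x,y)$, so the probability that this happens for some pair is $o(1)$.
Otherwise at most $3+5$ choices fail.
\end{proof}

\paragraph{Two expansion properties.}
For $R\subseteq\Gamma(y)$, say that $R$ \emph{traps} $x$ if at least
$72$ choices of $x$ lie in $\Gamma(R)$. The set $\Gamma(R)$ lies in the
class of $y$, and it has at most $|R|(q+1)\le|R|N/q$ elements. So $R$
traps $x$ with probability at most $2^{80}(|R|/q)^{72}$. This event
depends only on the choices of $x$.

\begin{claim}\label{cl:expansion}
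Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[\upshape(E1)] For every $W\subseteq V(\Gamma)$ with
$1\le|W|\le q$, fewer than $|W|/2$ vertices of $W$ are trapped by some
set $\Gamma(y)\cap W$ with $y\in W$ and $|\Gamma(y)\cap W|\le q^{3/4}$.
\item[\upshape(E2)] For all $y,z$ and all $R\subseteq\Gamma(y)$ with
$q^{3/4}\le|R|\le q/200$, the set $R$ traps fewer than $|R|/24$
vertices of $\Gamma(z)$.
\end{enumerate}
\end{claim}
\begin{proof}
Fix $W$. Each of its vertices is trapped as in (E1) with probability at
most $q\cdot2^{80}q^{-18}\le q^{-16}$, independently of the others. So
(E1) fails with probability at most
$\sum_{w\ge1}(4N)^w2^wq^{-8w}=o(1)$.

For (E2), fix $y$, $z$, and $r=|R|$. The failure probability is at most
\[
 \binom{q+1}{r}\binom{q+1}{\lceil r/24\rceil}
 \left(2^{80}\Bigl(\frac rq\Bigr)^{72}\right)^{r/24}
 \le\Bigl(\frac{3q}{r}\Bigr)^{2r}
    \left(11\Bigl(\frac rq\Bigr)^{3}\right)^{r}
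 =\Bigl(\frac{99r}{q}\Bigr)^{r}\le2^{-r}.
\]
The sum over $y$, $z$, and $r\ge q^{3/4}$ is $o(1)$.
\end{proof}

\paragraph{There is no small rewiring.}
Fix an outcome with all the properties above. Suppose a rewiring $B'$
omits a set $D$ of free edges with $0<|D|<q/400$. Let $W$ be the set of
their ends, so that $|W|\le q/200$. Put $R_y=\Gamma(y)\cap W$.

Every vertex of $W$ lies on a new edge. Every new edge $xy$ has both
ends in $W$ and is open. It is not opposite, since such pairs are
$(q/2)$-blocked. Each path $xpLy$ from Claim~\ref{cl:paths} forms a
$4$-cycle with $xy$. As $xp$ is fixed, $D$ contains $pL$ or $Ly$, and
in both cases $L\in R_y$. Hence \emph{$R_y$ traps every new neighbor of
$y$}.

Call $y\in W$ \emph{rich} if $|R_y|>q^{3/4}$. Two sets $R_y$ share at
most one vertex. So any $j\le q^{3/4}$ rich vertices satisfy
\[
 |W|\ge\sum|R_y|-\binom j2\ge\frac12\sum|R_y|.
\]
Since $|W|\le q$, this is impossible for $j=\lfloor q^{3/4}\rfloor$.
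The inequality therefore applies to all rich vertices together, and
$\sum_{y\text{ rich}}|R_y|\le2|W|$. By (E1), more than $|W|/2$ vertices
have a rich new neighbor. So some rich $y$ has at least $|R_y|/4$ new
neighbors. One of the three classes not opposite to $y$ contains a set
$P$ of $m\ge|R_y|/12\ge q^{3/4}/12$ of them.

We show that at least half of $P$ has a common $\Gamma$-neighbor. For
$L\in\Gamma(P)$, put $m_L=|\Gamma(L)\cap P|$. At most one of the
$m_L$ edges of $\Gamma$ from $L$ to $P$ is in $B'$, since two would
form a $4$-cycle with $y$. The others lie in $D\cup D_0$. Thus
\[
 \Sigma:=\sum_{L\in\Gamma(P)}(m_L-1)
 \le|D|+2q^{1/4}m\le3q^{1/4}m.
\]
Let $z$ maximize $m_z$. Counting ordered pairs in $P$ gives
$m(m-1)=\sum_Lm_L(m_L-1)\le m_z\Sigma$, and so
$m_z\ge(m-1)/(3q^{1/4})$.

For each $x\in P\cap\Gamma(z)$ we have
$\sum_{L\in\Gamma(x)\setminus\{z\}}(m_L-1)=m-m_z$. The sets
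$\Gamma(x)\setminus\{z\}$ are pairwise disjoint for these $x$, so
$m_z(m-m_z)\le\Sigma$. For large $q$ it follows that
\[
 m-m_z\le\frac{9q^{1/2}m}{m-1}\le10q^{1/2}\le\frac m2.
\]
Hence $R_y$ traps at least $m/2\ge|R_y|/24$ vertices of $\Gamma(z)$.
This contradicts (E2), because $q^{3/4}<|R_y|\le q/200$.

A rewiring that omits no edge equals $B$. So every other rewiring omits
at least $q/400$ free edges, and $B$ has strength $q/400$.\qed

\end{document}
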